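# Sharp limits on noise-induced counter rotation: Vorticity and the loop bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive noise can make a limit cycle oscillator rotate backward. We ask when this is possible for smooth dissipative systems in $n\ge2$ dimensions with nondegenerate additive white noise of any strength. The mean rate of a line integral along the trajectory always lies between the extremes of an explicit functional of simple closed curves, which depends on the drift only through its vorticity. This interval is exact. At each noise strength, all of its values can be approximated by adding a potential force that vanishes near a given hyperbolic stable limit cycle and makes the cycle attract almost every deterministic orbit. A necessary and sufficient condition for reversal within a vorticity class follows. In the plane, nonzero vorticity of one sign prevents both reversal and arrest, and the angular frequency is at most half the largest vorticity. In higher dimensions, the second law is the only sign restriction that holds throughout a class. Lastly, independent noises never reverse the FitzHugh–Nagumo model, whereas strong negatively correlated noise reverses the mean area that it sweeps.

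---

Stable limit cycles are the standard description of rhythms in physics and biology, and most such rhythms are noisy. Weak noise is well understood. The dynamics reduces to an equation for the phase, and the mean frequency shifts by an amount proportional to the noise variance [1–3].

Much less is known when the noise is not weak. Newby and Schwemmer [4] found planar oscillators that additive white noise can stop, turn backward, or make bistable. They noted how hard such effects are to infer from the vector field, and they deferred the analysis of the FitzHugh–Nagumo (FHN) model. The direction of rotation has since been computed for the reduced phase equation [5], and at any noise strength for rotationally symmetric oscillators [6]. Without a reduction or a symmetry, the stationary density is unknown. We know of no general rule that says whether noise can reverse an oscillator, or how fast it can drive it.

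Here we obtain such a rule from the vorticity, that is, the antisymmetric part of the Jacobian. For dissipative systems with nondegenerate additive white noise, the vorticity confines every mean rate of rotation to an explicit interval. Among systems with the same vorticity there is no further restriction, even if they must all coincide near one hyperbolic cycle that attracts almost every orbit. The bound applies to each individual system. The converse concerns the class, and does not assert that every member of it can be reversed.

Several ingredients have precedents. Currents have long been decomposed into cycles [7,8], and stream functions of planar stationary currents are studied in [9]. Yorke [10] bounded deterministic periods by a Lipschitz constant. Closest in spirit is the work of Ohga, Ito and Kolchinsky [11], who combined cycles with an isoperimetric inequality to bound the asymmetry of correlations in Markov chains. To our knowledge, the exact interval and its realization by limit cycle oscillators are new.

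We first prove the bound and its converse, and then classify the rates whose sign is forced. After a short discussion of strongly attracting cycles, we turn to the FHN model.

Consider the system

$$
dX=(b-\nabla V)(X)\,dt+\sigma\,dB,\qquad X\in\mathbb R^n,\quad n\ge2,\quad \sigma>0, \tag{1}
$$

where $B$ is a standard Brownian motion. We assume throughout that $b$ is smooth, that $b$ and its Jacobian grow at most polynomially, and that

$$
b(x)\cdot Sx\le K-|x|^2 \tag{2}
$$

for some positive definite matrix $S$. The letter $K$ denotes constants that may change. A *potential* $V$ is a smooth function with compact support, and $V=0$ gives the original system. All the drifts $b-\nabla V$ have the same vorticity $db$. Noise $\sigma G\,dB$ with invertible $G$ is reduced to (1) by the change of variables $x\mapsto G^{-1}x$, which preserves the assumptions.

Equation (1) is ergodic. Its unique stationary density $p$ is smooth and positive, has all moments, and satisfies $\int|\nabla p|^2/p<\infty$ [12]. Write $\mathbb E$ for the average with respect to $p$, and put $\epsilon=\sigma^2/2$. The mean velocity and the probability current are

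$$
v=b-\nabla(V+\epsilon\log p),\qquad J=pv,\qquad \operatorname{div}J=0. \tag{3}
$$

We measure rotation by a smooth vector field $\alpha$ that grows at most polynomially, as does its Jacobian. By Itô's formula and the ergodic theorem, almost surely

$$
R(\sigma,V):=\lim_{T\to\infty}\frac1T\int_0^T\alpha(X)\circ dX
=\mathbb E\big[\alpha\cdot(b-\nabla V)+\epsilon\operatorname{div}\alpha\big]=\mathbb E[\alpha\cdot v]. \tag{4}
$$

If $\alpha$ is the gradient of an angle, smoothed near its singularity, then $R$ is the mean angular frequency. If $\alpha\cdot dx=x_1\,dx_2$, then $R$ is the mean area swept per unit time.

For a smooth simple closed curve $C$ of length $|C|$, define

$$
\rho(C)=\frac1{|C|^2}\Big(\oint_C\alpha\cdot dx\Big)\Big(\oint_C b\cdot dx\Big),\qquad
\rho_-=\inf_C\rho(C),\quad \rho_+=\sup_C\rho(C). \tag{5}
$$

Thus $\rho(C)$ is the rate for a bead that travels around $C$ at a constant speed equal to the average tangential force. It does not depend on the orientation of $C$, and it is unchanged when a gradient is added to $b$. Small circles show that $\rho_-\le0\le\rho_+$. Either bound may be infinite.

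Suppose that $\Gamma$ is a hyperbolic stable limit cycle of $\dot x=b(x)$. We call $V$ *admissible* if $\nabla V=0$ near $\Gamma$ and the orbit of Lebesgue-almost every point under $\dot x=b-\nabla V$ converges to $\Gamma$. Admissible systems therefore share their cycle, their period and their local isochrones.

**Theorem 1.**

(a) *For every $\sigma>0$ and every potential $V$,*

$$
\rho_-\le R(\sigma,V)\le\rho_+ .
$$

(b) *Fix $\sigma>0$. Every number in $(\rho_-,\rho_+)$ equals $R(\sigma,V)$ for some potential $V$. If $b$ has a hyperbolic stable limit cycle $\Gamma$, then the values of $R(\sigma,V)$ with $V$ admissible are dense in $(\rho_-,\rho_+)$.*

*Proof of (a).* We follow the streamlines $\dot x=v(x)$. By (3), their local flow preserves $p\,dx$. Since $\mathbb E|v|<\infty$, almost every streamline has finite length over bounded times, so it exists for all time.

By Birkhoff's theorem, the time averages of $\alpha\cdot v$, $|v|$ and $|v|^2$ along the streamline through $x$ exist for almost every $x$. Call them $A$, $\ell$ and $P$. Then $R=\mathbb EA$ and $P\ge\ell^2$. Moreover $v=0$ almost everywhere on the invariant set $\{\ell=0\}$, so $A=0$ there. By Poincaré's theorem almost every $x$ is recurrent. It suffices to show that $A\le\rho_+$ at a recurrent point with $A>0$ and $\ell>0$.

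Choose $T_j\to\infty$ with $x(T_j)\to x$, and close the streamline on $[0,T_j]$ by a straight segment to obtain a loop $C_j$. By (3), $b$ and $v$ have the same circulation around every loop. Hence

$$
\frac1{T_j}\oint_{C_j}\alpha\cdot dx\to A,\qquad
\frac1{T_j}\oint_{C_j}b\cdot dx\to P,\qquad
\frac{|C_j|}{T_j}\to\ell,
$$

and $\rho(C_j)\to AP/\ell^2\ge A$.

For $n\ge3$, we can round the corners of $C_j$ and perturb it to a smooth simple curve, with an arbitrarily small change in $\rho$. For $n=2$, a recurrent point that is not an equilibrium is periodic, by the Poincaré–Bendixson argument. Its orbit $C$ is then a smooth simple curve with $\rho(C)=AP/\ell^2$. In both cases $A\le\rho_+$. The lower bound follows on replacing $\alpha$ by $-\alpha$. ∎

The proof of (b) has three steps. We show that the noisy system is insensitive to bounded changes of $V$ on small sets. We then confine it to any chosen loop. Finally, we use a small set to drain the deterministic orbits into $\Gamma$.

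Two estimates will be needed. First, for fixed $\sigma$, the moments of $p$ are bounded uniformly over all potentials supported in a fixed ball. This follows from (2) with the Lyapunov functions $(x\cdot Sx-K)_+^m$, $m\ge3$, which vanish on that ball when $K$ is large. Second,

$$
\mathbb E|v|^2=\mathbb E[b\cdot v]\le\mathbb E|b|^2 . \tag{6}
$$

To see this, test $\operatorname{div}J=0$ against $V$, and against $\log p$ after truncating it and cutting it off in space. Since $v$ and $\nabla\log p$ lie in $L^2(p)$, the truncation and the cutoff can be removed. This gives the equality in (6), and the Cauchy–Schwarz inequality gives the rest.

**Lemma 1.** *Let $V_j$ be uniformly bounded potentials, supported in a fixed ball, that converge in measure to a potential $W$. Then $R(\sigma,V_j)\to R(\sigma,W)$.*

*Proof.* Write $p_j=w_ju_j$ with $w_j=e^{-V_j/\epsilon}$. Then

$$
\epsilon\nabla\log u_j=b-v_j,\qquad J_j=w_j(bu_j-\epsilon\nabla u_j).
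$$

The $w_j$ are bounded above and away from zero, so (6) bounds $\sqrt{u_j}$ in $H^1(\mathbb R^n)$. Along a subsequence, $\sqrt{u_j}\to\sqrt u$ weakly in $H^1$ and strongly in $L^2_{\rm loc}$. With $w=e^{-W/\epsilon}$, we also have $w_j\sqrt{u_j}\to w\sqrt u$ strongly in $L^2_{\rm loc}$. Therefore $J_j\to w(bu-\epsilon\nabla u)$ in distributions.

By the moment bounds, $wu$ is a probability density. It solves the stationary equation for $W$, so it is the stationary density for $W$. The moment bounds and (6) also make $\int_{|x|>r}|\alpha||J_j|$ uniformly small for large $r$. The rates converge along the subsequence, and hence along the whole sequence. ∎

**Lemma 2.** *For each smooth simple closed curve $C$ and each $\sigma>0$, there are potentials $W_\lambda$ with $R(\sigma,W_\lambda)\to\rho(C)$ as $\lambda\to\infty$.*

*Proof.* In a tube around $C$, let $d$ be the distance to $C$, and let $s$ be the arclength coordinate of the nearest point. Then $\nabla s\cdot\nabla d=0$. In coordinates given by a parallel normal frame, the metric is $h^2ds^2+|dy|^2$ with $h=1$ on $C$. Thus $|\nabla s|=1$ and $\Delta s=h^{-1}\partial_s(h^{-1})=0$ on $C$.

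Put $\eta=\chi(d)\nabla s$, where $\chi$ is a cutoff in the tube that equals one near zero. We can write

$$
b=m_b\,\eta+\nabla g+b',\qquad \alpha=m_\alpha\,\eta+\nabla f+\alpha', \tag{7}
$$

where $m_b=|C|^{-1}\oint_Cb\cdot dx$, $m_\alpha=|C|^{-1}\oint_C\alpha\cdot dx$, the functions $f,g$ are potentials, and $b'=\alpha'=0$ on $C$. Indeed, $b-m_b\eta$ has zero circulation on $C$, so it determines $g$ along $C$ together with its normal derivatives. The same holds for $\alpha$.

Let $\mathcal L_0=\epsilon\Delta+(b-\nabla g)\cdot\nabla$, and let $T$ be the mean time that this diffusion takes to reach a thin tube $\{d\le\delta_0\}$. By (2), $T$ is finite. It is smooth up to the boundary and solves $\mathcal L_0T=-1$. Hopf's lemma gives $\nabla T\cdot\nabla d>0$ on $\{\delta_0\le d\le\delta_1\}$ for some $\delta_1>\delta_0$.

Choose a smooth function $U$ of $d$ that equals $d^2$ plus a constant near $C$, has positive derivative for $0<d<\delta_1$, and vanishes for $d\ge\delta_1$. Set

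$$
W_\lambda=g+\lambda U,\qquad \mathcal L=\mathcal L_0-\lambda\nabla U\cdot\nabla .
$$

We claim that the stationary law $\mu_\lambda$ concentrates on $C$. Fix $\delta_2\in(\delta_0,\delta_1)$. From $\mathbb E\mathcal LU=0$ we get $\lambda\mathbb E|\nabla U|^2\le K$. Hence $\mu_\lambda\{\delta\le d\le\delta_2\}\to0$ for every $\delta>0$.

For the remaining region, let $F=\vartheta(T)$, extended by zero inside the tube. Here $\vartheta$ is smooth and nondecreasing, vanishes near zero, and has derivative one beyond a level smaller than $\inf_{d\ge\delta_2}T$. Since $\nabla U\cdot\nabla F\ge0$,

$$
\mathcal LF\le-\mathbf 1_{\{d\ge\delta_2\}}+K\,\mathbf 1_{\{\delta_0\le d\le\delta_2\}},
$$

with $K$ independent of $\lambda$. As $F\ge0$, Dynkin's formula and the ergodic theorem give

$$
\mu_\lambda\{d\ge\delta_2\}\le K\mu_\lambda\{\delta_0\le d\le\delta_2\}\to0 .
$$

This proves the claim.

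We now evaluate the three terms of $\alpha$ in (7). Because $\eta\cdot\nabla U=0$,

$$
\mathbb E[\eta\cdot v]=\mathbb E\big[m_b|\eta|^2+\eta\cdot b'+\epsilon\operatorname{div}\eta\big]\to m_b .
$$

The term $\nabla f$ contributes zero. By (6), concentration and the moment bounds,

$$
|\mathbb E[\alpha'\cdot v]|^2\le\mathbb E|\alpha'|^2\,\mathbb E|b|^2\to0 .
$$

Thus $R\to m_\alpha m_b=\rho(C)$. ∎

The potentials of Lemma 2 may destroy $\Gamma$ and create other attractors. To repair this, we build a steep funnel toward $\Gamma$ and fill it with small round mounds whose tops follow the desired potential. The noisy system feels the tops, while deterministic orbits slide down between the mounds.

**Lemma 3.** *Let $\Gamma$ be a hyperbolic stable limit cycle of $b$. Every potential $W$ is the limit in measure of uniformly bounded admissible potentials supported in a fixed ball.*

*Proof.* *The funnel.* Near $\Gamma$, hyperbolicity provides a smooth function $H$ with $H\asymp\operatorname{dist}(\cdot,\Gamma)^2$, $|\nabla H|\asymp\operatorname{dist}(\cdot,\Gamma)$, and $b\cdot\nabla H<0$ off $\Gamma$. Extend it to a function that is positive off $\Gamma$ and equals $x\cdot Sx$ far away. We arrange that its critical points off $\Gamma$ form a finite set $\mathcal Z$, are nondegenerate, and include no local minimum.

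This is possible by [13, Theorem 8.1]: on a compact cobordism whose components all meet the incoming boundary, critical points of index zero can be cancelled. We apply it between a small tube around $\Gamma$ and a large ellipsoid.

Put $h=\sqrt H$. Choose a potential $g$, supported near $\mathcal Z$, with $\nabla g=b$ on $\mathcal Z$. Take $h_1$ so large that on $\{h\ge h_1-1\}$ we have $b\cdot\nabla H<0$ and $g=W=0$. Now $|\nabla h|$ is bounded below near $\Gamma$, and it vanishes only linearly on $\mathcal Z$. We can therefore choose $\kappa\ge2(\|W\|_\infty+\|g\|_\infty)$ with

$$
|b-\nabla g|\le\tfrac{\kappa}{100}|\nabla h|\qquad\text{on }\{0<h\le h_1\}. \tag{8}
$$

Let $\theta_j$ be a smooth function with values in $[0,1]$, compactly supported in $(0,h_1)$ and equal to one on $[1/j,\,h_1-1/j]$. For large $j$, define

$$
V_j^0=g-\kappa\int_h^\infty\theta_j(t)\,dt,\qquad Y=b-\nabla V_j^0 .
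$$

These potentials are uniformly bounded, are supported in $\{h\le h_1\}$, are constant near $\Gamma$, and satisfy $V_j^0\le W$. Moreover $Y\cdot\nabla H<0$ off $\Gamma\cup\mathcal Z$. This follows from (8) where $\theta_j=1$, and from $b\cdot\nabla H<0$ elsewhere.

Each point of $\mathcal Z$ is an equilibrium of $Y$. By (8), the Hessian of $H$ there is a strict quadratic Lyapunov function for the linearized flow. The equilibrium is thus hyperbolic, with unstable dimension equal to its Morse index, which is positive. Its stable manifold has measure zero.

*The mounds.* Fix $j$. Choose an open set with compact closure in $\{1/j<h<h_1-1/j\}\setminus\mathcal Z$ that misses at most $1/j$ of the measure of that region. By Vitali's theorem, we can cover all but $1/j$ of its measure by finitely many disjoint closed balls inside it, with radii as small as we wish. In what follows, the constants in $O(\cdot)$ depend on $j$ but not on the ball.

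Consider one ball, with center $x_0$ and radius $r$. Put $a=Y(x_0)\ne0$ and $e=a/|a|$, and write $y=x-x_0=se+w$ with $w\perp e$. Call $\{|y|\le(1-1/j)r\}$ the *core* and the rest of the ball the *shell*. The *axis* is the part of $\{w=0\}$ in the core. The function

$$
k(y)=\int_0^s\big(Y(x_0+te)-a\big)\cdot e\,dt+\big(Y(x_0+se)-a\big)\cdot w
$$

satisfies $k=O(r^2)$, $\nabla k=O(r)$ and $Y-\nabla k=a+O(|w|)$.

We add two terms to $V_j^0$ in each ball. The first is $k$, cut off smoothly in the shell, which has gradient $O(r)$. The second is the mound

$$
(W-V_j^0)(x_0)\,\beta(|y|/r),
$$

where $\beta$ is smooth and nonincreasing, equals one on $[0,1-2/j]$, and vanishes beyond $1-1/j$. Call the result $V_j$. If the radii are small enough, the $V_j$ are uniformly bounded and converge to $W$ in measure. It remains to show that almost every orbit of $b-\nabla V_j$ converges to $\Gamma$.

In the shell, the drift is $a+O(r)$, and $H$ decreases at a rate bounded away from zero. In the core, the drift is $a+O(|w|)$ plus an outward radial force. In particular it is tangent to the axis. The orbits that meet an axis therefore form a null set, and we discard them.

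Put $u=y/|y|$ and $\xi=u\cdot e$. The radial force does not affect $u$, so for small $r$

$$
\dot\xi=\frac{(|a|+O(r))(1-\xi^2)}{|y|}\quad\text{in the core}, \tag{9}
$$

$$
\dot\xi\ge\frac{|a|}{2|y|}\quad\text{and}\quad|\dot u|\le2\dot\xi\quad\text{in the ball, where }|\xi|\le\tfrac12 . \tag{10}
$$

*No remaining orbit stays in one ball forever.* Suppose that one does. While $\xi<-1/2$, it moves inward across the shell and cannot leave the core. In the core, (9) raises $\xi$ to $-1/2$ in finite time. By (10), $\xi$ then passes $1/2$ and never falls back. From then on $d|y|/dt\ge|a|/4$, which is a contradiction.

*A passage through a core does not increase $H$.* Let the subscripts $1$ and $2$ denote entry and exit. The radial force vanishes on the boundary of the core, so $\xi_1\le O(r)$ and $\xi_2\ge-O(r)$. By (9), $\xi$ increases in between. We claim that

$$
|u_2-u_1|\le5(\xi_2-\xi_1).
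$$

This is clear if $\xi_2-\xi_1\ge2/5$. Otherwise $|\xi|\le1/2$ throughout the passage, and (10) applies. By (8), the unit vector $-\nabla H/|\nabla H|$ is within $1/10$ of $e$ on the ball. Along the chord from entry to exit we therefore have

$$
\nabla H\cdot(u_2-u_1)\le|\nabla H|\Big(-(\xi_2-\xi_1)+\tfrac1{10}|u_2-u_1|\Big)\le0 .
$$

It follows that $H$ is nonincreasing along the times spent outside the cores. Since $H\ge0$, the total time spent in shells is finite. An orbit that visited cores at arbitrarily late times would have to cross shells infinitely often, and each crossing takes a time bounded below. So the orbit eventually avoids all cores. By LaSalle's principle, it converges to $\Gamma$ or to a point of $\mathcal Z$. The second possibility occurs only on a null set. ∎

*Proof of Theorem 1(b).* By Lemma 1, $R(\sigma,\cdot)$ is continuous along line segments of potentials, so its range is an interval. By Lemma 2, the closure of this interval contains every $\rho(C)$. Hence the interval contains $(\rho_-,\rho_+)$. Lemmas 1 and 3 approximate each of its values by admissible potentials. ∎

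Taking $\alpha=b$ illustrates the theorem. By (6), $R=\mathbb E|v|^2$, which is $\epsilon$ times the entropy production rate. Its supremum over potentials is exactly $\sup_C\big(|C|^{-1}\oint_Cb\cdot dx\big)^2$, and its nonnegativity is the second law. We now determine all other rates whose sign is forced.

**Theorem 2.** *Suppose that $db\not\equiv0$, and fix $\sigma>0$. Then $R(\sigma,V)\ge0$ for every potential $V$ if and only if one of the following holds:*

(i) *$d\alpha=c\,db$ for a constant $c\ge0$;*

(ii) *$n=2$, and $\operatorname{curl}\alpha$ and $\operatorname{curl}b$ are both nonnegative everywhere or both nonpositive everywhere.*

*If neither holds and $b$ has a hyperbolic stable limit cycle, then $R(\sigma,V)<0$ for some admissible $V$.*

*Proof.* By Theorem 1, we must decide when $\rho_-=0$. Either condition implies this, by Stokes' theorem. Conversely, suppose that $\rho_-=0$.

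Let $n\ge3$. If $d\alpha$ is not a constant multiple of $db$, there are two loops for which the pairs $(\oint\alpha\cdot dx,\oint b\cdot dx)$ are linearly independent. Some integer combination of these pairs has coordinates of strictly opposite signs. Realize the combination by one loop, joining the two loops by a path traversed in both directions. A small perturbation makes this loop simple and keeps $\rho<0$, which is a contradiction. So $d\alpha=c\,db$, and (5) gives $c\ge0$.

Let $n=2$, and put $q=(\operatorname{curl}\alpha,\operatorname{curl}b)$. Join two small discs at points $x\ne x'$ by a much thinner corridor. The boundary is a simple curve, and its pair of circulations is nearly proportional to any prescribed convex combination of $q(x)$ and $q(x')$. Hence every segment between two values of $q$ lies in the union of the closed first and third quadrants.

If all the values lie in one of these quadrants, then (ii) holds. Otherwise each quadrant contains a nonzero value. Every segment joining such values must pass through the origin, so all the values lie on one line. Since $\operatorname{curl}b\not\equiv0$, this gives (i). ∎

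When $\oint_\Gamma\alpha\cdot dx>0$, the last assertion of Theorem 2 describes counter rotation. Almost every deterministic orbit has a positive rate, and almost every noisy trajectory has a negative one. Alternative (ii) is special to the plane because only there do simple loops form a restrictive class.

For $n=2$, write $\zeta=\operatorname{curl}b$ and $\zeta_\pm=\max(\pm\zeta,0)$. Let $\theta_z$ be the polar angle about a point $z$, and define the mean angular frequency about $z$ by

$$
\Omega(z)=\int J\cdot\nabla\theta_z\,dx .
$$

If $\chi$ is a smooth probability density with compact support and $\alpha_\chi=\int\chi(z)\nabla\theta_z\,dz$, then the pathwise rate (4) for $\alpha_\chi$ is $\int\chi\,\Omega$.

**Corollary 1.** *Let $n=2$. For every $\sigma>0$, every potential and every $z$,*

$$
-\tfrac12\sup\zeta_-\le\Omega(z)\le\tfrac12\sup\zeta_+ . \tag{11}
$$

*If $\zeta\ge0$ and $\zeta\not\equiv0$, then $\Omega>0$ everywhere. If $b$ has a hyperbolic stable limit cycle, then at each $\sigma$ both bounds are approached by suitable admissible potentials and points $z$.*

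*Proof.* The proof of Theorem 1(a) applies to $\alpha=\nabla\theta_z$, because $\alpha\cdot J$ is integrable and almost every streamline avoids $z$. A simple curve that does not enclose $z$ has $\rho=0$. One that bounds a domain $U\ni z$ has

$$
\rho=\frac{2\pi}{|\partial U|^2}\int_U\zeta .
$$

The isoperimetric inequality $4\pi|U|\le|\partial U|^2$ now gives (11).

Since $\Delta\log|x|=2\pi\delta_0$ and $\operatorname{div}J=0$, we have $2\pi J=(\partial_2\Omega,-\partial_1\Omega)$. Taking the curl of $v=J/p$ gives

$$
-\operatorname{div}(p^{-1}\nabla\Omega)=2\pi\zeta .
$$

If $\zeta\ge0$, then $\Omega\ge0$ by (11). The strong maximum principle makes $\Omega$ positive unless $\zeta\equiv0$.

For sharpness, take a small circle about any point $x$, with $\chi$ supported inside it. For $\alpha_\chi$, the value of $\rho$ tends to $\zeta(x)/2$ as the circle shrinks, and $\rho_-\le0\le\rho_+$. Theorem 1(b) completes the proof. ∎

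Thus a counterclockwise planar oscillator can be stopped or reversed only if its vorticity is negative somewhere. For a general noise covariance $\sigma^2D$, the change of variables described after (2) replaces $\zeta$ by

$$
\zeta_D=\frac{D_{11}\partial_1b_2-D_{22}\partial_2b_1+D_{12}(\partial_2b_2-\partial_1b_1)}{\sqrt{\det D}} . \tag{12}
$$

In particular, consider an activator–inhibitor system, with $\partial_1b_2>0>\partial_2b_1$, that satisfies our standing assumptions. No pair of independent white noises of positive strengths can stop or reverse it.

The converse in Theorem 1 changes the drift away from the cycle. For strongly attracting cycles, which are the setting of [4], one can instead fix the drift and vary the covariance. Consider

$$
dX=(\gamma F+f)\,dt+D^{1/2}dB,
$$

where the smooth field $F$ has a normally hyperbolic attracting closed curve $\Gamma$ of equilibria, and the smooth field $f$ is tangent to $\Gamma$ and nonzero on it. Let $\varphi$ be the asymptotic phase for $F$, normalized by $f\cdot\nabla\varphi=1$ on $\Gamma$. Put $Z=\nabla\varphi$ and $M=\nabla^2\varphi$ along $\Gamma$. As $\gamma\to\infty$, the phase of a trajectory started on $\Gamma$ converges in law, on bounded time intervals, to the solution of [14]

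$$
d\varphi=\big(1+\tfrac12\operatorname{tr}DM\big)\,dt+\sqrt{Z\cdot DZ}\;dB_1 . \tag{13}
$$

By the scale function of (13), the odds of completing a forward lap before a backward one are $e^{\mathcal A(D)}$, where

$$
\mathcal A(D)=\oint\frac{2+\operatorname{tr}DM}{Z\cdot DZ}\,d\varphi .
$$

Call the isochrones *convex* if $M$ is positive semidefinite on $Z^\perp$ at every point of $\Gamma$.

**Proposition 1.** *Suppose that a dense set of points of $\Gamma$ have a vector $Z$ that is parallel to $Z$ at no other point, as holds for a generic curve $Z$ when $n\ge3$. Then $\inf_{D>0}\mathcal A(D)=-\infty$ if and only if the isochrones are not convex. In the convex case, $\mathcal A(D)>-\oint f\cdot dZ$ for every $D>0$.*

*Proof.* Let $\Pi=I-fZ^{\mathsf T}$ be the projection onto $Z^\perp$ along the cycle, and put $N=\Pi^{\mathsf T}M\Pi$. Since $Mf=dZ/d\varphi=Z'$,

$$
\operatorname{tr}DM=\operatorname{tr}DN+(Z\cdot DZ)'-(f\cdot Z')\,Z\cdot DZ .
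$$

Hence

$$
\mathcal A(D)=\oint\frac{2+\operatorname{tr}DN}{Z\cdot DZ}\,d\varphi-\oint f\cdot dZ .
$$

Convexity means $N\ge0$, which gives the lower bound.

Otherwise, choose $\varphi_0$ in the dense set and $e\perp Z(\varphi_0)$ with $e\cdot N(\varphi_0)e<0$. Let $D_0$ be the orthogonal projection onto $Z(\varphi_0)^\perp$ plus a multiple of $ee^{\mathsf T}$ so large that $2+\operatorname{tr}D_0N(\varphi_0)<0$. The function $Z\cdot D_0Z$ vanishes only at $\varphi_0$, and it is $O((\varphi-\varphi_0)^2)$ there. Therefore $\mathcal A(D_0+\delta I)\to-\infty$ as $\delta\downarrow0$. ∎

In the reduced equation and under this hypothesis, one wrongly curved isochrone is enough for noise to make backward laps overwhelmingly more likely than forward ones.

Finally, we return to the FHN model in the form used in [4],

$$
b(x,y)=\Big(-x^3+a^2x-y,\ \frac{x-my}{\tau}\Big),\qquad m,\tau>0,
$$

with additive white noise of covariance $\sigma^2D$, where $D>0$. Condition (2) holds with $S$ a multiple of $\operatorname{diag}(1,\tau)$.

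**Corollary 2.** *If*

$$
0\le D_{12}\le\frac{D_{11}/\tau+D_{22}}{a^2+m/\tau},
$$

*then $\Omega(z)>0$ for all $z$ and $\sigma$. If $D_{12}=0$, then also*

$$
\Omega(z)\le\frac{D_{11}/\tau+D_{22}}{2\sqrt{D_{11}D_{22}}}.
$$

*If $D_{12}<0$, then the mean area swept per unit time is negative for all sufficiently large $\sigma$.*

*Proof.* By (12),

$$
\sqrt{\det D}\;\zeta_D=D_{11}/\tau+D_{22}+D_{12}(3x^2-a^2-m/\tau),
$$

so the first two assertions follow from Corollary 1.

For the last one, Itô's formula for $x^2+\tau y^2$ gives

$$
\mathbb E[x^4-a^2x^2+my^2]=\tfrac12\sigma^2(D_{11}+\tau D_{22}).
$$

As $\sigma\to\infty$, it follows that $\mathbb Ex^4$ and $\mathbb Ey^2$ are $O(\sigma^2)$. Hence $\mathbb Ex^2=O(\sigma)$ and $\mathbb E|xy|=O(\sigma^{3/2})$. The mean rate of $\int x\circ dy$ is

$$
\frac{\mathbb E[x(x-my)]}{\tau}+\frac{\sigma^2}{2}D_{12}=\frac{\sigma^2}{2}D_{12}+O(\sigma^{3/2}),
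$$

which is negative for large $\sigma$. ∎

The simulations in [4] use $D=I$ and $\tau=100$. For that system, $0<\Omega(z)\le0.505$ about every point and at every noise strength. However bistable its trajectories appear, it keeps a net forward rotation. Independent noise is also a borderline case, since any negative correlation eventually reverses the swept area.

We have found the exact range of mean rotation rates that a given vorticity allows under nondegenerate additive white noise. The range does not depend on the noise strength, and prescribing a hyperbolic, almost globally attracting limit cycle does not shrink its closure. Its sign is restricted only by the second law and, in the plane, by the Jordan curve theorem. The admissible potentials that approach its ends have fine spatial structure, and our results concern mean rates rather than the regularity of individual cycles.

The proof rests on the fact that white noise changes the mean velocity by a gradient. For colored noise this need not hold, and it would be interesting to know how the interval depends on the correlation time. Another question is how much of the planar sign law survives when oscillators are coupled.

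**References**

[1] K. Yoshimura and K. Arai, Phys. Rev. Lett. **101**, 154101 (2008).

[2] J. Teramae, H. Nakao, and G. B. Ermentrout, Phys. Rev. Lett. **102**, 194101 (2009).

[3] G. Giacomin, C. Poquet, and A. Shapira, J. Differential Equations **264**, 1019 (2018).

[4] J. M. Newby and M. A. Schwemmer, *Effects of moderate noise on a limit cycle oscillator: Counter rotation and bistability*, arXiv:1310.2227.

[5] M. A. Schwemmer and J. M. Newby, *The dynamics of bistable switching behavior in limit cycle systems with additive noise*, arXiv:1501.05688.

[6] K. Holzhausen, P. J. Thomas, and B. Lindner, *An analytical approach to the mean-return-time phase of isotropic stochastic oscillators*, arXiv:2108.07240.

[7] J. Schnakenberg, Rev. Mod. Phys. **48**, 571 (1976).

[8] S. K. Smirnov, St. Petersburg Math. J. **5**, 841 (1994).

[9] S. Teitsworth and J. C. Neu, Phys. Rev. E **106**, 024124 (2022).

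[10] J. A. Yorke, Proc. Amer. Math. Soc. **22**, 509 (1969).

[11] N. Ohga, S. Ito, and A. Kolchinsky, Phys. Rev. Lett. **131**, 077101 (2023).

[12] V. I. Bogachev, N. V. Krylov, M. Röckner, and S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations* (American Mathematical Society, 2015), Chapters 2–5.

[13] J. Milnor, *Lectures on the h-Cobordism Theorem* (Princeton University Press, 1965).

[14] G. S. Katzenberger, Ann. Probab. **19**, 1587 (1991).
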